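# A Short Proof of Asymptotic Normality in Regression Discontinuity Designs with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kramer and Kreiß (2023) showed that the covariate-adjusted local linear regression discontinuity estimator is asymptotically normal for every bandwidth with $h\to0$ and $nh\to\infty$. We give a short, self-contained proof of their theorem. After a change of coordinates, the limiting design matrix is block diagonal and the whole vector of population regression coefficients tends to zero. The bias and the variance can then be read off in their final form. The proof needs no partitioned inverse, no expansion of the density and no separate analysis of the estimated covariate coefficient. It also uses less smoothness than the original theorem assumes.

**Keywords:** Regression discontinuity design, covariates, local linear regression, equivalent kernel

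## 1 Introduction

In a sharp regression discontinuity (RD) design, a unit is treated exactly when its running variable reaches a cutoff. The effect of the treatment is measured by the jump of the mean outcome at that point, and the jump is usually estimated by local linear regression. Hahn et al. (2001) develop the basic theory, and Imbens and Lemieux (2008) survey its use.

Covariates are often added linearly to the local regression in order to gain precision. Calonico et al. (2019) give the formal analysis of this estimator, and Kreiß and Rothe (2023) extend it to high-dimensional covariates. For a fixed number of covariates, Kramer and Kreiß (2023, Theorem 1) prove asymptotic normality without potential outcomes and for all bandwidths with $h\to0$ and $nh\to\infty$. Their proof takes four propositions and nine lemmas. It inverts partitioned matrices, expands the inverse design matrix to second order with the help of computer algebra, and then converts the resulting bias and variance into the stated form.

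In this paper we prove the same theorem from one observation. Subtract from the covariates, and also from the covariate-adjusted outcome, the one-sided tangent lines of their conditional means. This leaves the regression residuals unchanged, and the population coefficient vector $\beta_n$ of the new regression tends to zero. There are three benefits. First, the normal equations can be divided by $h^2$ *before* passing to the limit, so the bias requires only the limit of the design matrix. Second, the residual is asymptotically equal to the centred outcome, which identifies the variance. Finally, the limit of the design matrix is block diagonal, so the covariates never have to be partialled out.

The individual tools are known. Centring the estimator at the bandwidth-dependent population coefficient and removing the tangent lines from the covariates are taken from Kreiß and Rothe (2023) and Kramer and Kreiß (2023). Linearizing least squares around a projection is classical (White, 1980). Equivalent kernels and the subtraction of a Taylor polynomial from the outcome are standard in local polynomial regression (Fan and Gijbels, 1996). Our contribution is to combine them so that the proof with covariates has the same steps as a proof without them. Apart from elementary facts, we use only Lindeberg's central limit theorem.

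The other established approach partials out the covariates and compares the estimator with a no-covariate estimator for a fixed adjusted outcome. It is used by Calonico et al. (2019) and motivates the flexible adjustments of Noack et al. (2026). Ma et al. (2026) state the resulting limit law under smoothness conditions close to ours, but with $nh^5=O(1)$. Zhao and Song (2026) use the approach for time series with $nh^7\to0$. Section 3.3.2 shows that this comparison can fail for bandwidths covered by the theorem.

Section 2 fixes the notation. Section 3 contains the assumptions, the theorem, its proof and two consequences. The three propositions used in the proof are established in Section 4, and two elementary lemmas are proved in the appendix.

## 2 Setup and Notation

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,Z)$. Here $Y\in\mathbb R$ is the outcome, $X\in\mathbb R$ is the running variable with density $f_X$, and $Z\in\mathbb R^p$ holds a fixed number of covariates. The cutoff is zero.

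We write $\mu_A(x)=\mathbb E(A\mid X=x)$, $\sigma^2_{AB}=\mu_{AB^\top}-\mu_A\mu_B^\top$ and $\sigma_A^2=\sigma^2_{AA}$. The right and left limits of a function $g$ at zero are $g_+$ and $g_-$. In a formula with a real argument $x$, $u$ or $X$, the symbol $\pm$ means $+$ if that argument is non-negative and $-$ otherwise. The parameter of interest is $\tau_Y=\mu_{Y+}-\mu_{Y-}$.

For a kernel $K$ and a bandwidth $h=h_n>0$, put $K_h(x)=K(x/h)/h$ and
$$v(u)=\big(1,\ \mathbf 1(u\ge0),\ u,\ u\mathbf 1(u\ge0)\big)^\top,\qquad V=v(X/h).$$
The functions $a^\top v$ with $a\in\mathbb R^4$ are exactly those that are affine on each of $(-\infty,0)$ and $[0,\infty)$. The second entry $a^{(2)}$ is the jump of $a^\top v$ at zero.

**Definition 1 (Estimator and residual).** Let
$$(\hat\theta_n,\hat\gamma_n)\in\operatorname*{argmin}_{(\theta,\gamma)\in\mathbb R^{4+p}}\ \sum_{i=1}^nK_h(X_i)\big(Y_i-V_i^\top\theta-Z_i^\top\gamma\big)^2,$$
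$$(\theta_0(h),\gamma_0(h))\in\operatorname*{argmin}_{(\theta,\gamma)\in\mathbb R^{4+p}}\ \mathbb E\Big(K_h(X)\big(Y-V^\top\theta-Z^\top\gamma\big)^2\Big).$$
The estimator is $\hat\tau_h=\hat\theta_n^{(2)}$. The population residual, which depends on $h$, is $r=Y-V^\top\theta_0(h)-Z^\top\gamma_0(h)$.

The proof will show that the second minimizer is unique for large $n$, and that the first is unique with probability tending to one. All limits of sequences are taken as $n\to\infty$, and $n$ is assumed large throughout. The letter $C$ denotes finite constants that do not depend on $n$.

## 3 Asymptotic Normality of the Estimator

We first list the assumptions, then prove the theorem, and finally comment on the variance and on large bandwidths.

### 3.1 Assumptions

The numbering matches that of Kramer and Kreiß (2023). The comments explain why their setting is contained in ours.

**Assumption 1 (Bandwidth).** $h\to0$ and $nh\to\infty$.

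**Assumption 2 (Kernel).** $K:\mathbb R\to[0,\infty)$ is symmetric and vanishes outside $[-1,1]$, with $\int K=1$ and $\int K^2<\infty$.

Assumption 1 is unchanged. Square integrability of $K$ is implicit in the original theorem, whose variance constant contains $\int_0^1K^2$, and is explicit in Proposition 3 of that paper. The kernel may be unbounded.

**Assumption 3 (Smoothness).** The functions $\mu_Y$ and $\mu_Z$ are twice differentiable on a punctured neighbourhood of zero. These functions, their first two derivatives, $\mu_{ZZ^\top}$ and $\mu_{ZY}$ have finite one-sided limits at zero. Moreover, $\mu_{Z+}=\mu_{Z-}$.

The original assumption asks for one more derivative of each of the four functions.

**Assumption 4 (Invertibility).** The matrix $\Sigma=\sigma^2_{Z+}+\sigma^2_{Z-}$ is invertible.

The original assumption also bounds the inverse of a local design matrix. That bound follows from Proposition 1 below.

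**Assumption 5 (Density).** $f_X$ is continuous at zero and $f_X(0)>0$.

Here continuity replaces three continuous derivatives. The remaining assumptions need the following variables.

**Definition 2 (Adjusted and centred variables).** Let $\tilde\gamma=\Sigma^{-1}(\sigma^2_{ZY+}+\sigma^2_{ZY-})$ and $\tilde Y=Y-Z^\top\tilde\gamma$, and set
$$\tilde Z=Z-\mu_{Z\pm}-\mu'_{Z\pm}X,\qquad \varepsilon=\tilde Y-\mu_{\tilde Y\pm}-\mu'_{\tilde Y\pm}X.$$

None of these depends on $n$, and $\tilde Y$ and $\tilde Z$ are the same as in the original paper. Taylor's theorem on each side of zero gives
$$\mu_\varepsilon(x)=\tfrac12\mu''_{\tilde Y\pm}x^2+o(x^2),\qquad \mu_{\tilde Z}(x)=O(x^2)\qquad(x\to0,\ x\neq0).\tag{1}$$

**Assumption 6 (Bounded moments).** There is $\delta>0$ such that
$$\mathbb E\big(\|\tilde Z\|^4+\|\tilde Z\|^2r^2+|r|^{2+\delta}\ \big|\ X=x\big)\le C\qquad\text{for }|x|\le h.$$

This collects the three original moment bounds in one line.

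**Assumption 7 (Equicontinuity).** There are $\sigma_l,\sigma_r\in(0,\infty)$ such that
$$\sup_{0<x\le h}|\mu_{r^2}(x)-\sigma_r^2|\to0,\qquad \sup_{-h\le x<0}|\mu_{r^2}(x)-\sigma_l^2|\to0.$$

This is the original condition with the point $x=0$ left out.

### 3.2 Main Theorem

Both constants in the theorem are integrals of a single function.

**Definition 3 (Equivalent kernel).** Let $k_j=\int_0^1K(u)u^j\,du$ and
$$K^*(u)=\pm K(u)\,\frac{k_2-k_1|u|}{k_2/2-k_1^2},\qquad \mathcal C_{\mathcal B}=\int_0^1K^*(u)u^2\,du,\qquad \mathcal C_{\mathcal S}=\int_0^1K^*(u)^2\,du.$$

Since $k_0=1/2$, the denominator is positive by the strict Cauchy–Schwarz inequality. Multiplying out the integrands gives the constants in Definition 8 of Kramer and Kreiß (2023).

**Theorem 1.** *Let Assumptions 1–7 hold. Then the limits $\sigma^2_{\tilde Y+}$ and $\sigma^2_{\tilde Y-}$ exist and are positive. Put*
$$\mathcal B=\frac{\mathcal C_{\mathcal B}}2\big(\mu''_{\tilde Y+}-\mu''_{\tilde Y-}\big),\qquad \mathcal S^2=\frac{\mathcal C_{\mathcal S}}{f_X(0)}\big(\sigma^2_{\tilde Y+}+\sigma^2_{\tilde Y-}\big).$$
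*There are deterministic sequences $\mathcal B_n=\mathcal B+o(1)$ and $\mathcal S_n^2=\mathcal S^2+o(1)$ such that*
$$\frac{\sqrt{nh}\,(\hat\tau_h-\tau_Y-h^2\mathcal B_n)}{\mathcal S_n}\xrightarrow{d}\mathcal N(0,1).$$

The proof first changes coordinates and then linearizes the estimator. The second step uses Propositions 1–3, whose proofs draw only on the first step and the appendix.

*Proof. Step 1: Change of coordinates.* The tangent lines in Definition 2 are linear combinations of the entries of $V$. Hence $Z=\tilde Z+M^\top V$ and $\tilde Y=\varepsilon+m^\top V$ for deterministic $M\in\mathbb R^{4\times p}$ and $m\in\mathbb R^4$ depending on $h$. Because $\mu_Z$ has no jump, the second row of $M$ is zero and $m^{(2)}=\tau_Y$. Therefore
$$Y-V^\top\theta-Z^\top\gamma=\varepsilon-W^\top\beta,\qquad W=\begin{pmatrix}V\\ \tilde Z\end{pmatrix},\qquad \beta=\begin{pmatrix}\theta-m+M(\gamma-\tilde\gamma)\\ \gamma-\tilde\gamma\end{pmatrix}.$$
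The map $(\theta,\gamma)\mapsto\beta$ is a bijection of $\mathbb R^{4+p}$, and $\beta^{(2)}=\theta^{(2)}-\tau_Y$.

Let $\hat\beta_n$ and $\beta_n$ be the images of the two minimizers in Definition 1. They are the sample and population coefficients of the weighted regression of $\varepsilon$ on $W$, and $\hat\beta_n^{(2)}=\hat\tau_h-\tau_Y$. The population problem gives
$$\varepsilon=W^\top\beta_n+r,\qquad \mathbb E\big(K_h(X)Wr\big)=0.\tag{2}$$
The second identity consists of the normal equations. They are valid because $r$ and $W$, and hence $\varepsilon$, are square integrable with weight $K_h(X)$ by Assumptions 5 and 6.

*Step 2: Linearization.* Put
$$\hat G_n=\frac1n\sum_{i=1}^nK_h(X_i)W_iW_i^\top,\qquad U_n=\frac1n\sum_{i=1}^nK_h(X_i)W_ir_i.$$
By the first identity in (2), the sample normal equations read $\hat G_n(\hat\beta_n-\beta_n)=U_n$.

Let $A$ be an entry of $WW^\top$ or of $Wr$. The entries of $V$ are bounded by one when $|X|\le h$, so Assumption 6 gives $\mu_{A^2}\le C$ on $[-h,h]$. Thus
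$$\operatorname{Var}\Big(\frac1n\sum_{i=1}^nK_h(X_i)A_i\Big)\le\frac C{nh}\int_{-1}^1 K(u)^2f_X(hu)\,du=O\Big(\frac1{nh}\Big).$$
We have $\mathbb EU_n=0$ by (2). By Proposition 1, $\mathbb E\hat G_n$ converges to the invertible matrix
$$G=f_X(0)\begin{pmatrix}\kappa&0\\0&\Sigma/2\end{pmatrix},\qquad \kappa=\int K(u)v(u)v(u)^\top du.$$
Chebyshev's inequality now yields $\sqrt{nh}\,U_n=O_P(1)$ and $\hat G_n=G+o_P(1)$. So $\hat G_n$ is invertible with probability tending to one, and
$$\sqrt{nh}\,(\hat\beta_n-\beta_n)=G^{-1}\sqrt{nh}\,U_n+o_P(1).\tag{3}$$
Set $\mathcal B_n=\beta_n^{(2)}/h^2$. Since $G$ is block diagonal, Lemma A.2 turns the second entry of (3) into
$$\sqrt{nh}\,(\hat\tau_h-\tau_Y-h^2\mathcal B_n)=\frac1{f_X(0)\sqrt{nh}}\sum_{i=1}^nK^*(X_i/h)\,r_i+o_P(1).$$
Proposition 2 gives $\mathcal B_n\to\mathcal B$. Proposition 3 shows that $\sigma^2_{\tilde Y+}$ and $\sigma^2_{\tilde Y-}$ exist and are positive, and that the right-hand side converges in distribution to $\mathcal N(0,\mathcal S^2)$. The theorem follows with $\mathcal S_n=\mathcal S$. ∎

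### 3.3 Consequences

This subsection is not needed for the proof.

#### 3.3.1 Discussion of Variance

The definition of $\tilde\gamma$ says that $\sigma^2_{Z\tilde Y+}+\sigma^2_{Z\tilde Y-}=0$. Expanding the conditional variance of $Y=\tilde Y+Z^\top\tilde\gamma$ therefore gives
$$\sigma^2_{Y+}+\sigma^2_{Y-}=\sigma^2_{\tilde Y+}+\sigma^2_{\tilde Y-}+\tilde\gamma^\top\Sigma\tilde\gamma.$$
As $\Sigma$ is positive definite, we recover the known fact that the adjustment cannot increase the asymptotic variance (Kreiß and Rothe, 2023; Kramer and Kreiß, 2023; Ma et al., 2026, equation (13)).

#### 3.3.2 Discussion of Large Bandwidths

Let $\hat\tau^0(A)$ be the local linear RD estimator with outcome $A$ and no covariates. The partialling-out approach starts from the identity
$$\hat\tau_h=\hat\tau^0(\tilde Y)-\hat\tau^0(Z)^\top(\hat\gamma_n-\tilde\gamma)\tag{4}$$
and discards the last term. This requires the no-covariate theory for both $\tilde Y$ and $Z$, together with a separate consistency proof for $\hat\gamma_n$. It also covers fewer bandwidths than Theorem 1, as the following example shows.

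Let $K$ and $f_X$ both be the uniform density on $[-1,1]$. Take independent fair signs $\zeta,\zeta'$ that are independent of $X$, and put
$$Z=X^2\mathbf 1(X\ge0)+\zeta,\qquad Y=|X|\zeta+\zeta'.$$
Then $\Sigma=2$, $\tilde\gamma=0$, $\tilde Z=Z$, $\varepsilon=Y$ and $\mathcal C_{\mathcal B}=-1/6$. All variables are bounded, so (2) holds and the proof of Proposition 1 gives $\beta_n\to0$. Assumptions 6 and 7 follow, with $\sigma_l=\sigma_r=1$. The same is true for the regression with outcome $Z$ and no covariates, which our proof covers as the case $p=0$.

Now let $h\to0$ and $nh^7\to\infty$. Since $\mathbb E(K_h(X)W\varepsilon)=(0,0,0,0,h/4)^\top$, equations (2) and (3) give $\hat\gamma_n=h/2+o_P(h)$. Theorem 1 with $p=0$ gives $\hat\tau^0(Z)=-h^2/6+o_P(h^2)$. By (4),
$$\hat\tau_h-\hat\tau^0(\tilde Y)=h^3/12+o_P(h^3),$$
which diverges after multiplication by $\sqrt{nh}$. In the proof of Theorem 1, this term is absorbed by the exact centring $\beta_n^{(2)}$.

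## 4 Statements Used in the Proof

Assumptions 1–7 are in force, and we use the notation of Section 3.2. We say that functions $g_n(u)$ converge *boundedly* if they converge for every $u$ with $0<|u|\le1$ and are bounded uniformly in such $u$ and in large $n$.

### 4.1 Limit of the Population Regression

**Proposition 1.** *The matrix $G$ is invertible, $\mathbb E(K_h(X)WW^\top)\to G$, and $\beta_n\to0$.*

*Proof.* Invertibility follows from Lemma A.2 and Assumption 4. Subtracting functions of $X$ does not change conditional covariances given $X$, and $\mu_{\tilde Z}$ and $\mu_\varepsilon$ tend to zero at the cutoff by (1). Hence, boundedly,
$$\mu_{WW^\top}(hu)\to\begin{pmatrix}v(u)v(u)^\top&0\\0&\sigma^2_{Z\pm}\end{pmatrix},\qquad \mu_{W\varepsilon}(hu)\to\begin{pmatrix}0\\ \sigma^2_{ZY\pm}-\sigma^2_{Z\pm}\tilde\gamma\end{pmatrix}.$$
The kernel has mass $1/2$ on each side of zero. Lemma A.1 therefore gives $\mathbb E(K_h(X)WW^\top)\to G$ and
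$$\mathbb E(K_h(X)W\varepsilon)\to\frac{f_X(0)}2\begin{pmatrix}0\\ \sigma^2_{ZY+}+\sigma^2_{ZY-}-\Sigma\tilde\gamma\end{pmatrix}=0.$$
By (2), $\beta_n=\mathbb E(K_h(X)WW^\top)^{-1}\,\mathbb E(K_h(X)W\varepsilon)\to0$. ∎

### 4.2 Computing the Bias

**Proposition 2.** $\beta_n^{(2)}/h^2\to\mathcal B$.

*Proof.* Split $\beta_n$ into $\alpha_n\in\mathbb R^4$ and $\eta_n\in\mathbb R^p$. Dividing the first four normal equations in (2) by $h^2$ gives
$$\mathbb E\big(K_h(X)VV^\top\big)\,\frac{\alpha_n}{h^2}=\mathbb E\big(K_h(X)VA_n\big),\qquad A_n=\frac{\varepsilon-\tilde Z^\top\eta_n}{h^2}.$$
By Proposition 1, the matrix on the left tends to $f_X(0)\kappa$, and $\eta_n\to0$. Thus (1) shows that $\mu_{A_n}(hu)\to\frac12\mu''_{\tilde Y\pm}u^2$ boundedly. Lemma A.1 yields
$$\frac{\alpha_n}{h^2}\to\frac12\int K(u)\,\kappa^{-1}v(u)\,\mu''_{\tilde Y\pm}u^2\,du.$$
By Lemma A.2, the second entry of the limit is $\frac12\int K^*(u)\mu''_{\tilde Y\pm}u^2\,du$. This equals $\mathcal B$ because $K^*$ is odd away from zero. ∎

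### 4.3 Convergence to the Normal Distribution

We use Lindeberg's theorem in the following form (Billingsley, 1995, Theorem 27.2). Suppose that $\mathbb E\xi_n=0$, that $n\mathbb E\xi_n^2\to s^2\in(0,\infty)$, and that $n\mathbb E(\xi_n^2\mathbf 1(|\xi_n|>t))\to0$ for every $t>0$. Then the sum of $n$ independent copies of $\xi_n$ converges in distribution to $\mathcal N(0,s^2)$.

**Proposition 3.** *We have $\sigma^2_{\tilde Y+}=\sigma_r^2$, $\sigma^2_{\tilde Y-}=\sigma_l^2$, and*
$$\frac1{\sqrt{nh}}\sum_{i=1}^nK^*(X_i/h)\,r_i\xrightarrow{d}\mathcal N\big(0,f_X(0)^2\mathcal S^2\big).$$

*Proof.* By (2), $\varepsilon-r=W^\top\beta_n$. The conditional Minkowski inequality, Assumption 6 and Proposition 1 give
$$\sup_{0<|x|\le h}\big|\mu_{\varepsilon^2}(x)^{1/2}-\mu_{r^2}(x)^{1/2}\big|\le C\|\beta_n\|\to0.$$
Since $\varepsilon$ does not depend on $n$, Assumption 7 implies that $\mu_{\varepsilon^2}$ has right limit $\sigma_r^2$ and left limit $\sigma_l^2$ at zero. By (1), so does $\sigma^2_{\tilde Y}=\mu_{\varepsilon^2}-\mu_\varepsilon^2$.

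Let $\xi_n=(nh)^{-1/2}K^*(X/h)\,r$. It has mean zero by (2) and Lemma A.2. Assumption 7 and Lemma A.1 with $L=(K^*)^2$ give
$$n\mathbb E\xi_n^2\to f_X(0)\,\mathcal C_{\mathcal S}(\sigma_r^2+\sigma_l^2)=f_X(0)^2\mathcal S^2>0.$$
Fix $t>0$ and put $A_n=r^2\mathbf 1(|\xi_n|>t)$. Then $A_n\le r^2\min\{1,|\xi_n/t|^\delta\}$, so by Assumption 6
$$0\le\mu_{A_n}(hu)\le C\min\Big\{1,\Big(\frac{|K^*(u)|}{t\sqrt{nh}}\Big)^{\delta}\Big\}\to0$$
boundedly. Lemma A.1 with the same $L$ gives
$$n\mathbb E\big(\xi_n^2\mathbf 1(|\xi_n|>t)\big)=\frac1h\,\mathbb E\big(K^*(X/h)^2A_n\big)\to0,$$
and Lindeberg's theorem applies. ∎

## Appendix A Kernel Integrals

**Lemma A.1.** *Let $L$ be integrable and vanish outside $[-1,1]$. Let $A_n$ be random variables with $\mu_{A_n}(hu)\to a(u)$ boundedly. Then*
$$\frac1h\,\mathbb E\big(L(X/h)A_n\big)\to f_X(0)\int_{-1}^1 L(u)a(u)\,du,$$
*provided the expectations exist. For vectors and matrices this holds entry by entry.*

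*Proof.* Conditioning on $X$ and substituting $x=hu$ turns the left-hand side into $\int_{-1}^1L(u)\mu_{A_n}(hu)f_X(hu)\,du$. The claim follows from Assumption 5 and dominated convergence. ∎

**Lemma A.2.** *The matrix $\kappa$ is invertible, and the second entry of $K(u)\kappa^{-1}v(u)$ is $K^*(u)$.*

*Proof.* If $a\ne0$, then on one of the two half-lines $a^\top v$ has at most one zero. That half-line has kernel mass $1/2$, so $a^\top\kappa a=\int K\,(a^\top v)^2>0$.

The factor multiplying $K$ in Definition 3 is affine on each half-line, so $K^*=K\,v^\top w$ for some $w\in\mathbb R^4$. That definition also gives $\int_0^1K^*(u)\,du=1$ and $\int_0^1K^*(u)u\,du=0$. Since $K^*$ is odd away from zero,
$$\kappa w=\int K^*(u)v(u)\,du=(0,1,0,0)^\top.$$
As $\kappa$ is symmetric, $w^\top$ is the second row of $\kappa^{-1}$. ∎
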